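# Higher-Order Generative Augmented Inference: The Exact Efficiency Bound with More Covariates than Human Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative Augmented Inference (GAI) combines scarce human labels with abundant AI-generated features to estimate a possibly misspecified generalized linear model. For a fixed number $d$ of covariates, its asymptotic covariance $\Sigma$ is the smallest in a family of debiased estimators. We determine what replaces this result when $d$ is comparable to, or larger than, the number $m$ of human labels. We assume no sparsity, and the covariate law is unknown and sub-Gaussian. With $n$ observations in total, the smallest asymptotic variance of any regular estimator of $a^\top\beta^*$ is
$$a^\top\Sigma a/n+\operatorname{tr}(T\Sigma T\Sigma)/(2n^2),$$
where $T$ is an explicit curvature matrix. We construct an asymptotically normal estimator with exactly this variance, together with valid confidence intervals. Given enough auxiliary observations, these results hold whenever $d\le m^{4/3-\epsilon}$, and up to $d=m^{2-\epsilon}$ when the curvature is of full order. In the latter case $m^{2+o(1)}$ auxiliary observations suffice. For logistic regression with $d\gg m/\log m$, the exponent 2 cannot be lowered.

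*Key words:* data augmentation, generalized linear model, high-dimensional inference, efficiency bound, U-statistic.

## 1. Introduction

Studies that augment human data with AI outputs usually have few labels and many parameters. Lu, Wang, Zhang and Zhang (2026), who introduced GAI, fit 11 conjoint coefficients with as few as 50 labels, and a demand model on 77 components with as few as 100. Their main theorem (their Theorem 2) shows that, under random labeling, GAI has the smallest asymptotic covariance in a family containing human-data-only estimation and prediction-powered inference (PPI). The theorem keeps the dimension fixed.

This restriction matters. Once $d\gg\sqrt m$, the bias of GAI can exceed its standard error, even if the outcome regression is known. Once $d$ is of order $m$, the coefficient vector cannot in general be estimated consistently, so there is no pilot estimate around which to correct the bias. We therefore ask: *what is the best precision that AI-augmented data allow in this regime, and which estimator reaches it?*

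### 1.1. Contribution

1. **Methodology.** We approximate the map from the data distribution to $\beta^*$ by a polynomial of degree $m^{o(1)}$ and estimate that polynomial without bias. The resulting estimator, higher-order GAI (HGAI), is asymptotically normal with a closed-form, estimable variance, for dimensions up to $m^{2-\epsilon}$ (Theorem 1).

2. **Exact dominance.** With a consistent outcome regression, HGAI has the smallest asymptotic variance among all regular estimators (Theorem 2). This extends the dominance theorem from one family to all regular estimators, and from fixed $d$ to $d\gg m$. The bound has a new term, in which the gain from AI enters quadratically. We also characterize, law by law, when the fixed-dimension bound remains attainable (Corollary 1).

3. **Auxiliary sample size.** For $d\le m^{1-\epsilon}$, any labeling fraction works. For logistic regression with $m/\log m\ll d\le m^{2-\epsilon}$ and curvature of full order, the number of observations needed is $m^{2+o(1)}$ (Theorem 3).

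## 2. Literature Review

**AI-Augmented Inference.** The GAI score is the augmented inverse probability weighted score of Robins, Rotnitzky and Zhao (1994), whose efficiency in fixed dimension is classical. Ji, Lei and Zrnic (2025) and Xu, Witten and Shojaie (2025) give efficient versions of PPI (Angelopoulos et al. 2023), with safeguards against a poor regression; see also Lee and Kim (2026). These efficiency bounds concern a parameter of fixed dimension and correspond to the first term of ours.

**Bias Reduction in Growing Dimension.** Plug-in estimators can fail when $d$ is of order $\sqrt m$ (Portnoy 1988). The jackknife reaches about $m^{2/3}$ (Lin et al. 2024). Higher-order corrections reach $m^{1-\epsilon}$ (Koltchinskii and Zhilova 2021), and $m$ divided by a power of $\log m$ (Chang and Kuchibhotla 2026). Our case $d\le m^{1-\epsilon}$ is in the spirit of this work, and we include it so that a fixed labeling fraction is covered.

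Closest to our main regime are Kong and Valiant (2018) and Chen, Liu and Mukherjee (2024), who use U-statistics when the coefficient vector cannot be learned. The latter prove asymptotic normality in proportional dimension for correctly specified models with Gaussian covariates, where Stein's identity reduces the problem to a few linear and quadratic forms. No such reduction is available here. The order of our variance is the one familiar from quadratic functionals. What we add is its exact value, the limit law and the optimality of the constant, under misspecification, AI augmentation and an unknown covariate law.

**Tools.** Estimating a polynomial approximation without bias goes back to Lepski, Nemirovski and Spokoiny (1999). Our bound is an asymptotic, attained version of the second-order bound of Bhattacharyya (1946), which also underlies higher-order influence functions (Robins et al. 2008). Its proof combines the argument of Chapman and Robbins (1951) with the random-sign mixtures of Ingster (1993). The variance estimator is that of Wang and Lindsay (2014). The hidden non-Gaussian direction in Theorem 3 follows an idea of Diakonikolas, Kane and Stewart (2017).

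## 3. Problem Formulation

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

### 3.1. The Misspecified Model

Let $(X,y,z)\sim P$, with covariates $X\in\mathbb R^{k\times d}$, human label $y\in\mathbb R^k$ and an arbitrary AI output $z$. For a known convex function $b$ and a covariate law $\mu$, put $A_\mu(\beta)=\int b(x\beta)\,d\mu(x)$. Let $Q$ be the law of $X$. The parameter $\beta^*$ solves
$$\nabla A_Q(\beta^*)=\tau^*:=E[X^\top y].$$
The target is $\theta^*=a^\top\beta^*$ for a unit vector $a$. The information and curvature matrices are
$$J=\nabla^2A_Q(\beta^*),\qquad T=\nabla^3A_Q(\beta^*)[J^{-1}a,\cdot,\cdot].$$
Following Lu et al., let $g^*=E[y\mid X,z]$, $\zeta=X^\top(\nabla b(X\beta^*)-g^*)$ and $\pi=X^\top(g^*-y)$.

### 3.2. Data Collection and Regularity

We observe $n$ independent copies of $(X,z,w,wy)$, where $w\sim\mathrm{Bernoulli}(\rho)$ is independent of $(X,y,z)$ and $\rho\in(0,1]$ is known. The expected number of labels is $m=n\rho\to\infty$. The quantities $P,d,a,\rho$ may depend on $n$, while $b$ and $k$ do not.

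**Assumption 1 (Regularity).** For a known constant $K\ge1$:

(i) $\nabla^2b\succ0$ on $\mathbb R^k$. Either $\sup_t\|\nabla^jb(t)\|\le K^jj!$ for all $j\ge1$, or $\|\nabla^jb(t)\|\le K^je^{K\|t\|}$ for all $j\ge1$ and all $t$.

(ii) $Q$ belongs to the class $\mathcal Q$ of laws with $E\exp(\|Xu\|^2/K^2)\le2$ and $E\|Xu\|^2\ge1/K$ for all unit $u$.

(iii) $\|\beta^*\|\le K$.

(iv) $E[\pi\pi^\top]\succeq I/K$, and every moment of $\|y\|$ is bounded in $n$.

Linear and Poisson regression satisfy the second alternative in (i). Logistic and multinomial logit models satisfy the first, by Cauchy's estimates, because $\nabla b$ is bounded and holomorphic on $\{\max_j|\operatorname{Im}t_j|<1\}$.

An *augmentation* is a function $f(X,z)\in\mathbb R^k$ all of whose moments are bounded in $n$. The GAI influence function with augmentation $f$ is
$$\psi_f=J^{-1}X^\top\Big\{f+\frac w\rho(y-f)-\nabla b(X\beta^*)\Big\}.$$
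Since $E[\pi\mid X,z]=0$, its covariance is $\Sigma(f)=\Sigma+E_f$, where
$$\Sigma=J^{-1}\big(E[\zeta\zeta^\top]+\rho^{-1}E[\pi\pi^\top]\big)J^{-1},$$
$$E_f=(\rho^{-1}-1)\,J^{-1}E\big[X^\top(f-g^*)(f-g^*)^\top X\big]J^{-1}.$$
The matrix $\Sigma$ is the $\Sigma^{\rm GAI}$ of Lu et al. The member $(\lambda,f_0)$ of their family has covariance $\Sigma(f)$ with $f=\nabla b(X\beta^*)-\frac\lambda{1-\rho}(\nabla b(X\beta^*)-f_0)$. Define
$$V(f)=\frac{a^\top\Sigma(f)a}{n}+\frac{\operatorname{tr}\{T\Sigma(f)T\Sigma(f)\}}{2n^2},\qquad V^*=V(g^*).$$
By (4) in Appendix A, $\|T\|$ is bounded and all eigenvalues of $\Sigma(f)$ are of order $1/\rho$. Hence
$$V(f)\asymp V^*\asymp \frac1m+\frac{\|T\|_F^2}{m^2},\qquad \|T\|_F^2=O(d).\tag{1}$$
We say that the curvature is of *full order* if $\|T\|_F^2\asymp d$.

## 4. Methodology

### 4.1. The Challenge

**Example 1 (Failure of GAI).** Take logistic regression with $X=(1,G^\top)$, where $G\sim N(0,I_{d-1})$, and let $\theta^*$ be the intercept. Let $y\sim\mathrm{Bernoulli}(1/4)$ be independent of $X$, and let $z$ be constant. If $\sqrt m\ll d\ll m$ and $n\ge m^2$, then GAI computed with the true $g^*$ has error $-(4/3+o_P(1))\,d/m$. Its nominal standard error is of the smaller order $m^{-1/2}$. The proof is in Appendix E. ∎

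The estimate of $\tau^*$ inside GAI is unbiased. The error arises when this estimate is passed through the nonlinear map $F(\mu,\tau)=(\nabla A_\mu)^{-1}(\tau)$. We therefore replace $F$ by a polynomial, for which an unbiased estimator exists.

### 4.2. Higher-Order Generative Augmented Inference

Below, $c_0$ is a small constant and $C_0$ a large one, both depending only on $(b,k,K)$.

**The polynomial.** Let $p$ be the polynomial approximation of $b$, of degree $O(\log^2m)$, constructed in Lemma 1. For a signed measure $\mu$, let $G_\mu$ and $H_\mu$ be the gradient and Hessian of $\beta\mapsto\int p(x\beta)\,d\mu(x)$. A *round* of length $L$ takes an input $\beta$, sets $u=\beta$, repeats
$$u\leftarrow u-c_0\{G_\mu(\beta)+H_\mu(\beta)(u-\beta)-\tau\}\tag{2}$$
$L$ times, and returns $u$. A round of length 1 is a gradient step, and a long round approximates a Newton step.

Starting from $0$, run $\lceil C_0\rceil$ rounds of length 1, followed by $\lceil C_0\log\log m\rceil$ rounds of length $\lceil C_0\log m\rceil$. The output $\Theta(\mu,\tau)$ is a polynomial in $\tau$ and finitely many moments of $\mu$. Each round multiplies the degree by $O(\log^3m)$, so the total degree is
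$$D\le\exp\{O((\log\log m)^2)\}=m^{o(1)}.$$
Write $\Theta(Z)=\sum_{j=0}^D\Theta_j[Z,\dots,Z]$, where $Z=(\mu,\tau)$ and $\Theta_j$ is symmetric and $j$-linear.

**A fitted covariate law.** Consider the test functions
$$\phi(x)=\nabla^jb(x\beta)[xu,\dots,xu],\qquad 1\le j\le3,\quad\|\beta\|\le2K+5,\quad\|u\|\le1,$$
and put $\mathrm{dist}(\mu,\mu')=\sup_\phi|\int\phi\,d(\mu-\mu')|$. For $(\beta,u)$ in a minimal $m^{-1}$-net, estimate $\int\phi\,dQ$ from a pilot sample by the median of $\lceil C_0d\log m\rceil$ block means. Let $\hat Q$ minimize the largest discrepancy from these estimates over a fixed finite $m^{-1}$-net of $(\mathcal Q,\mathrm{dist})$.

**Algorithm 1 (HGAI).**

1. Set aside a pilot sample of size $n_0=o(n)$, with $n_1=n-n_0$ even. Fit the outcome regression $\hat g$ on it.
2. For each remaining observation, compute $W_i=X_i^\top\{\hat g_i+(w_i/\rho)(y_i-\hat g_i)\}$, where $\hat g_i=\hat g(X_i,z_i)$.
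3. In the *empirical version* (E), put $Z_i=(\delta_{X_i},W_i)$. In the *projected version* (P), put $Z_i=(\hat Q,W_i)$.
4. Return $\hat\theta=a^\top\hat\beta$, where
$$\hat\beta=\sum_{j=0}^D\binom{n_1}{j}^{-1}\sum_{i_1<\dots<i_j}\Theta_j[Z_{i_1},\dots,Z_{i_j}].$$
5. Let $\hat\theta_I$ be the same statistic computed on a half $I$ of the $n_1$ observations. Return $\hat V$, the average of $(\hat\theta-\hat\theta_I)(\hat\theta_{I^c}-\hat\theta)$ over all halves $I$.

## 5. Theoretical Guarantees

### 5.1. Asymptotic Normality

Put $r=d^{1/4}m^{-1/2}$.

**Assumption 2 (Dimension).** For some fixed $\delta\in(0,1/2]$, one of the following holds, and the corresponding version of Algorithm 1 is used.

(E) $d\le m^{1-\delta}$.

(P) $r^6=O(m^{-\delta}V^*)$ and $d\log m/n_0=o(V^*)$.

Case (E) places no restriction on $\rho$. By (1), case (P) holds in each of the following situations, for any fixed $\epsilon>0$:

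- $d\le m^{4/3-\epsilon}$ and $n_0\gg md\log m$, whatever the curvature;
- $d\le m^{2-\epsilon}$ and $n_0\gg m^2\log m$, with curvature of full order.

We measure regression error by $\|h\|_X=\|E[X^\top hh^\top X]\|^{1/2}$. This is at most a constant times the $L^4$ norm of $h$. For bounded $X$, as in Lu et al., it is at most a constant times the $L^2$ norm.

**Theorem 1 (Asymptotic Normality).** *Let Assumptions 1 and 2 hold, and let $\|\hat g-f\|_X\to_P0$ for some augmentation $f$. Then*
$$\frac{\hat\theta-\theta^*}{\sqrt{V(f)}}\rightsquigarrow N(0,1),\qquad\frac{\hat V}{V(f)}\to_P1.$$

The usual normal confidence interval is therefore valid. The regression need not be consistent for $g^*$, and no rate is required of it.

### 5.2. Efficiency

Call a sequence of laws $P'$ *local* if $dP'=(1+s)\,dP$ with $|s|\le1/2$ and $\|s\|_{L^2(P)}=O(r)$. Call an estimator $\tilde\theta$ *regular with limit $\mathcal L$* if
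$$\{\tilde\theta-\theta^*(P')\}/\sqrt{V^*}\rightsquigarrow\mathcal L$$
under every local sequence $P'$, where $V^*$ is computed at $P$. For fixed $d$ and $\rho$, these are the usual root-$n$ neighborhoods. The factor $d^{1/4}$ gives the scale at which a departure in an unknown direction of $\mathbb R^d$ cannot be reliably detected.

**Theorem 2 (Dominance over All Regular Estimators).** *Let Assumptions 1 and 2 hold.*

*(i) The limit $\mathcal L$ of any regular estimator satisfies $\int(x-c)^2\,d\mathcal L(x)\ge1$ for every $c\in\mathbb R$.*

*(ii) Suppose that $\|\hat g-g^*\|_X\to0$ in probability under every local sequence. Then HGAI, run with $2K$ in place of $K$, is regular with limit $N(0,1)$. It therefore attains the bound in (i).*

*(iii) For every augmentation $f$,*
$$V(f)-V^*=\frac{a^\top E_fa}n+\frac{\operatorname{tr}\{TE_fT(2\Sigma+E_f)\}}{2n^2}\ge0,\tag{3}$$
*with equality if and only if $E_fa=0$ and $E_fT=0$.*

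For fixed $d$ the second term of (3) is negligible, and the first is the variance gap of Lu et al. In high dimension, a poor augmentation can be costly even when it has no first-order effect on $\theta^*$.

**Corollary 1 (Range of the GAI Bound).** *Let Assumptions 1 and 2 hold, and let $\hat g$ be as in Theorem 2(ii). There is an estimator with $\{\tilde\theta-\theta^*(P')\}/\sqrt{a^\top\Sigma a/n}\rightsquigarrow N(0,1)$ under every local sequence if and only if $\|T\|_F^2=o(m)$.*

The condition always holds when $d=o(m)$. For curvature of full order it is equivalent to $d=o(m)$.

### 5.3. Source of Variance Reduction

The AI output affects $V^*$ only through $\Sigma$, and the new term is quadratic in $\Sigma$. To see the effect, modify Example 1 so that $(y,z)$ is independent of $X$ and $z$ explains a fixed fraction $R^2<1$ of the variance of $y$. Then $J=3I/16$, $T=I/2$, and
$$V^*=\nu+\frac{d\nu^2}8,\qquad \nu=\frac{16\,(1-R^2+\rho R^2)}{3m}.$$
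As $\rho\to0$, access to $z$ multiplies the optimal variance by $1-R^2$ when $d\ll m$, and by $(1-R^2)^2$ when $d\gg m$.

## 6. The Size of the Auxiliary Sample

Case (P) asks for many auxiliary observations. For logistic regression, every estimator needs about as many.

**Theorem 3 (Auxiliary Sample Size).** *Consider the intercept in logistic regression, with $d\log d/m\to\infty$. Let $\mathcal P_n$ be the class of laws with binary $y$ that satisfy Assumption 1, $\|T\|_F^2\ge d/K$ and $|g^*-1/4|\le\sigma_n$. For an absolute constant $K$ and a suitable sequence $\sigma_n\to0$, the following hold for every $\epsilon\in(0,1)$.*

*(i)*
$$\liminf_n\ \inf_{\tilde\theta}\ \sup_{P\in\mathcal P_n}P\Big(|\tilde\theta-\theta^*|\ge d^{-\epsilon}\min\{1,\sqrt{d/n}\}\Big)\ge\frac12.$$

*(ii) Let $d\le m^{2-\epsilon}$. If $n\ge m^2\log^3m$, then HGAI with $\hat g\equiv1/4$ and $n_0\sim n/\log m$ satisfies $(\hat\theta-\theta^*)/\sqrt{V^*}\rightsquigarrow N(0,1)$ along every sequence in $\mathcal P_n$. If $n\le m^{2-\epsilon}$, no estimator has error $O_P(\sqrt{V^*})$ along every such sequence.*

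A consistent outcome regression is available throughout $\mathcal P_n$, so the obstacle is the unknown covariate law.

## 7. Conclusion

The augmentation $g^*$ remains optimal when covariates outnumber human labels, provided the plug-in step is replaced and the efficiency bound is enlarged by a curvature term.

The results have three limitations. First, they are statistical rather than computational: we do not claim a polynomial-time implementation, and we report no experiments. Second, Assumption 1 asks more of the link and the labels than Lu et al. need in fixed dimension, although it covers every link they list. Third, we do not determine the bound when $d\ge m^{4/3}$ and the curvature is too small for case (P), or the auxiliary sample size for $d$ between $m^{1-o(1)}$ and order $m/\log m$.

# Appendices

Throughout, $m$ is large, and $c,C$ denote positive constants that do not depend on $n$.

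## A. Proof of Theorem 1

For $\mu\in\mathcal Q$ and $\|\beta\|\le2K+5$,
$$\nabla^2A_\mu(\beta)\succeq cI,\qquad\|\nabla^jA_\mu(\beta)\|\le C\quad(1\le j\le4).\tag{4}$$
The upper bounds follow from Hölder's inequality. For the lower bound, a large constant $M$ gives $E[\|Xu\|^2\,1\{\|X\beta\|\le M\}]\ge1/(2K)$ for all unit $u$, and $\nabla^2b$ is bounded below on the ball of radius $M$.

Strong convexity yields *local inversion*: if $\|\beta\|\le K+1$ and $e=\|\nabla A_\mu(\beta)-\tau\|$ is small enough, then $F(\mu,\tau)$ exists and lies within $Ce$ of $\beta$.

Call $(\mu,\tau)$ *admissible* if $\mu\in\mathcal Q$ and $F(\mu,\tau)$ exists with norm at most $K+2$. We use four lemmas, which are proved in Appendix D. The symbol $\partial^j$ denotes the $j$th derivative in $(\mu,\tau)$.

**Lemma 1 (Polynomial Link).** *There is a polynomial $p$ of degree $O(\log^2m)$ such that, for $X\sim\mu\in\mathcal Q$ and $\|\beta\|\le2K+5$,*
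$$\|\nabla^j(p-b)(X\beta)\|_{L^8}\le m^{-6}\quad(1\le j\le3),\qquad\|\nabla^jp(X\beta)\|_{L^8}\le(C\log^2m)^j\quad(j\ge1).$$

**Lemma 2 (Convergence).** *At an admissible point, all iterates of (2) have norm at most $2K+5$. On this ball, $0\preceq I-c_0H_\mu\preceq(1-c_0^2)I$. All iterates of the last round, including its input and $\Theta$, lie within $Cm^{-6}$ of $F(\mu,\tau)$.*

**Lemma 3 (Derivatives of All Orders).** *There is $\Lambda=m^{o(1)}$ such that the following hold at every admissible point, for every iterate $\Phi$ (including $\Theta$), every unit $a$ and every $j\ge1$.*

*(a) If the $\xi_i$ are i.i.d. and square-integrable, then*
$$E\big(a^\top\partial^j\Phi[(0,\xi_1),\dots,(0,\xi_j)]\big)^2\le(j!)^2\big(\Lambda\|E\xi\xi^\top\|_F\big)^j.$$

*(b) If the pairs $(X_i,\xi_i)$ are i.i.d. with $X_i\sim\mu$ and $\|E\xi\xi^\top\|\le v$, where $v\ge1$, then*
$$E\big(a^\top\partial^j\Phi[(\delta_{X_1},\xi_1),\dots,(\delta_{X_j},\xi_j)]\big)^2\le(j!)^2d^{-1}(\Lambda vd)^j.$$

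**Lemma 4 (Leading Derivatives).** *Let $\mu\in\mathcal Q$, and let $\beta^\circ=F(\mu,\tau)$ have norm at most $K+1$.*

*(a) The gradient and Hessian in $\tau$ of $a^\top(\Theta-F)$ have norm at most $1/m$.*

*(b) In the setting of Lemma 3(b),*
$$E\Big(a^\top\partial\Theta[(\delta_X,\xi)]-a^\top\nabla^2A_\mu(\beta^\circ)^{-1}\{\xi-X^\top\nabla b(X\beta^\circ)\}\Big)^2\le v/m.$$

We also record that Assumption 2 implies
$$r^2=O(m^{-\delta}),\qquad r^3=o(\sqrt{V^*}),\qquad \rho r^2=\sqrt d/n=o(\sqrt{V^*}).\tag{5}$$
For the first claim, $r^2\le m^{-1/2}$ if $d\le m$, while $V^*\le Cr^4$ if $d>m$. The other two are immediate. Case (P) also forces $\rho\to0$, because $d/n=o(V^*)$ and $V^*\le Cd/m$.

Since $n_1/n\to1$, we write $n$ for $n_1$ in the rest of this proof.

*Step 1 (the pilot sample).* By (4), the integrals $\int\phi\,d\mu$ are bounded and $C$-Lipschitz in $(\beta,u)$, uniformly over $\mathcal Q$. In particular, $(\mathcal Q,\mathrm{dist})$ has finite nets. Each $\phi(X)$ has bounded variance. By the inequalities of Chebyshev and Hoeffding, a median of $B$ block means errs by more than $C\sqrt{B/n_0}$ with probability at most $e^{-B/8}$. A union bound over at most $3(Cm)^{2d}$ test functions shows that, in case (P), with probability tending to one,
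$$\mathrm{dist}(\hat Q,Q)\le\Delta:=C\big(\sqrt{d\log m/n_0}+1/m\big)=o(\sqrt{V^*}).$$
By polarization and local inversion, the versions of $\beta^*$, $J$ and $T$ defined from $(\hat Q,\tau^*)$ are then within $C\Delta$ of the true ones in norm.

From now on we condition on a pilot sample for which this holds and $\|\hat g-f\|_X=o(1)$. Then $EW_i=\tau^*$ and $\|EW_iW_i^\top\|\le C/\rho$.

*Step 2 (expansion).* Let $\bar Z=EZ_i$, which equals $(Q,\tau^*)$ in version (E) and $(\hat Q,\tau^*)$ in version (P). By multilinearity,
$$\hat\theta=a^\top\Theta(\bar Z)+\sum_{j=1}^D\frac1{j!}\binom nj^{-1}\sum_{i_1<\dots<i_j}a^\top\partial^j\Theta(\bar Z)[Z_{i_1}-\bar Z,\dots,Z_{i_j}-\bar Z].$$
The summands are centered and mutually orthogonal. Centering the arguments is an orthogonal projection in $L^2$, and $\binom nj^{-1}\le(D/n)^j$. By Lemma 3, the $j$th term therefore has variance at most $(m^{o(1)}r^2)^j$ in version (P), and at most $d^{-1}(m^{o(1)}d/m)^j$ in version (E). By Lemma 2 and Step 1, $a^\top\Theta(\bar Z)=\theta^*+o(\sqrt{V^*})$.

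For centered i.i.d. vectors $\psi_i$, put
$$U(\psi)=\frac1n\sum_ia^\top\psi_i-\frac1{n(n-1)}\sum_{i<j}\psi_i^\top T\psi_j.$$
We claim that
$$E\{\hat\theta-\theta^*-U(\psi_f)\}^2=o(V^*).\tag{6}$$

In version (P), the terms with $j\ge3$ have total variance $m^{o(1)}r^6=o(V^*)$. At $(Q,\tau^*)$, the gradient and Hessian of $a^\top F$ in $\tau$ are $J^{-1}a$ and $-J^{-1}TJ^{-1}$. By Lemma 4(a) and Step 1, those of $a^\top\Theta$ at $\bar Z$ are within $C\Delta$ of them. So the terms $j=1,2$ sum to $U(\psi')$, where $\psi'=J^{-1}(W-\tau^*)$, up to an $L^2$ error of at most $C\Delta(m^{-1/2}+\sqrt d/m)=o(\sqrt{V^*})$.

In version (E), the terms with $j\ge2$ have total variance $m^{o(1)}d/m^2=o(1/m)$. Put $\psi'=\psi_{\hat g}$. The quadratic part of $U(\psi')$ also has variance $o(1/m)$. By Lemma 4(b), the term $j=1$ equals the linear part of $U(\psi')$ up to an $L^2$ error $O(1/m)$.

In both versions $\|\operatorname{Cov}(\psi'-\psi_f)\|=o(1/\rho)$. In version (P) this uses $\rho\to0$ to absorb the term $J^{-1}(X^\top\nabla b(X\beta^*)-\tau^*)$. Hence $U(\psi')-U(\psi_f)$ has variance $o(1/m+\|T\|_F^2/m^2)$, and (6) follows from (1).

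*Step 3 (normal limit).* Put $V=V(f)$, $\xi_i=\psi_{f,i}/n$, $S_i=\sum_{l\le i}\xi_l$ and $\Gamma=\Sigma(f)/n$, so that $\|\Gamma\|\le C/m$. Absorb the factor $n/(n-1)$ into $T$. For unit $u$ we have $E(u^\top\psi_f)^4\le C\rho^{-3}$. Minkowski's inequality then gives, for any matrix $B$,
$$E\|B\xi_i\|^4\le\frac{C\|B\|_F^4}{nm^3},\qquad E\|BS_i\|^4\le\frac{C\|B\|_F^4}{m^2}.\tag{7}$$
By (1), each of $m^{-3}$, $\|T\|_F^2m^{-4}$ and $\|T\|_F^4m^{-5}$ is $O(V^2/m)$.

Now $U(\psi_f)$ is the sum of the martingale differences $D_i=\xi_i^\top(a-TS_{i-1})$, and its variance is $(1+o(1))V$. By (7), $\sum_iED_i^4=O(V^2/m)$. The sum of the conditional variances is $n^{-1}\sum_i\|\Gamma^{1/2}(a-TS_{i-1})\|^2$. Its variance is $O(V^2/m)$, because $\operatorname{Var}(a^\top\Gamma TS_i)\le Cm^{-3}$ and, with $B=T\Gamma T$,
$$\operatorname{Var}(S_i^\top BS_i)\le nE(\xi_1^\top B\xi_1)^2+2\operatorname{tr}(B\Gamma B\Gamma)\le C\|T\|_F^4m^{-5}+C\|T\|_F^2m^{-4}.$$
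Heyde and Brown (1970) show that a martingale of unit variance is within Kolmogorov distance
$$C\Big\{\sum_iED_i^4+\operatorname{Var}\sum_iE[D_i^2\mid\mathcal F_{i-1}]\Big\}^{1/5}$$
of $N(0,1)$. After normalization this is $O(m^{-1/5})$. Together with (6), this proves the first assertion.

*Step 4 (variance estimation).* The bound (6) also holds on each half-sample. By the Cauchy–Schwarz inequality, we may replace the estimators in $\hat V$ by the corresponding statistics $U,U_I,U_{I^c}$, with $L^1$ error $o(V)$. Since $U$ is the average of the $U_I$, the result is $U^2-\operatorname{avg}_I(U_IU_{I^c})$.

Write $U=\sum_sY_s$ over singletons and pairs $s$, with $Y_i=a^\top\xi_i$ and $Y_{ij}=-\xi_i^\top T\xi_j$. In $\operatorname{avg}_I(U_IU_{I^c})$, the product $Y_sY_{s'}$ has coefficient $0$ if $s$ meets $s'$, and coefficient $1+O(1/n)$ otherwise. Two products over disjoint sets are orthogonal unless their unions agree. The $O(1/n)$ corrections thus contribute $O(V/n)$ in $L^2$, and
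$$\hat V=\sum_iY_i^2+\sum_{i<j}Y_{ij}^2+2\sum_{i\ne j}Y_iY_{ij}+\sum_{i,j,l\ \rm distinct}Y_{ij}Y_{il}+o_P(V).$$
The four sums have total mean $(1+o(1))V$. By (7), the quantities
$$nEY_1^4,\qquad n^2EY_{12}^4,\qquad n^2EY_1^2Y_{12}^2,\qquad n^3EY_{12}^2Y_{13}^2$$
are all $O(V^2/m)$. They bound the variances of the first two sums. They also bound the variances of the last two, once each summand is centered in $\xi_i$. The parts removed by this centering are bounded multiples of $a^\top\Gamma TS_n$ and $\sum_{j\ne l}\xi_j^\top B\xi_l$, whose variances are $O(V^2/m)$ as in Step 3. Hence $\hat V/V\to_P1$. ∎

## B. Proofs of Theorem 2 and Corollary 1

*Step 1 (a local family).* Write $\psi_{g^*}=\psi^{(1)}+w\psi^{(2)}$, with $\psi^{(1)}=-J^{-1}\zeta$ and $\psi^{(2)}=-J^{-1}\pi/\rho$. Let $[x]=x\,1\{|x|\le1/8\}$. For $\eta\in\mathbb R^d$ with $\|\eta\|=O(d^{1/4})$, put $h=(n\Sigma)^{-1/2}\eta$, so that $\|h\|=O(\rho r)$. Define
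$$s_1=[h^\top\psi^{(1)}]-E\big([h^\top\psi^{(1)}]\big),\qquad s_2=[h^\top\psi^{(2)}]-E\big([h^\top\psi^{(2)}]\mid X,z\big),$$
and $dP_\eta=(1+s_1+s_2)\,dP$.

Every $L^q$ norm of $h^\top\psi^{(1)}$ is $O(\rho r)$, and every $L^q$ norm of $h^\top\psi^{(2)}$ is $O(r)$. Thus $P_\eta$ is local. Moreover, $s_1$ and $s_2$ differ from these two variables in $L^2$ by $O((\rho r)^N)$ and $O(r^N)$ respectively, for every $N$.

One observation has likelihood ratio $1+s_1+ws_2$. By (5), $mr^N\to0$ for large $N$. So the likelihood ratios $L_\eta$ of the full sample satisfy, uniformly,
$$E[L_\eta L_{\eta'}]=\Big(1+\frac{\eta^\top\eta'+o(1)}n\Big)^n.\tag{8}$$

*Step 2 (the parameter along the family).* We have $E[(s_1+s_2)(\zeta+\pi)]=-J\Sigma h+O(r^N)$ and $\|\Sigma h\|=O(r)$. The covariate law under $P_\eta$ satisfies (4) with other constants, so local inversion gives $e:=\beta^*(P_\eta)-\beta^*=O(r)$. The first-order condition under $P_\eta$ reads
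$$0=Je+\tfrac12\nabla^3A_Q(\beta^*)[e,e]-J\Sigma h+E\big[s_1X^\top\{\nabla b(X\beta^*+Xe)-\nabla b(X\beta^*)\}\big]+O(r^3).$$
The expectation is $O(\rho r^2)$. In particular, $e=\Sigma h+O(r^2)$. Put $\alpha=\Sigma^{1/2}a/\sqrt n$ and $M=\Sigma^{1/2}T\Sigma^{1/2}/n$. Multiplying by $a^\top J^{-1}$ and using (5) gives
$$\theta^*(P_\eta)-\theta^*=\alpha^\top\eta-\tfrac12\eta^\top M\eta+o(\sqrt{V^*}).\tag{9}$$

*Step 3 (two mixtures).* Let $M=\sum_l\mu_lv_lv_l^\top$ be a spectral decomposition, so that $V^*=\|\alpha\|^2+\frac12\sum_l\mu_l^2$. Fix $t>0$ and put $\kappa_l=t|\mu_l|/\sqrt{V^*}$. Then $\sum_l\kappa_l^2\le2t^2$ and $\sum_l\kappa_l\le t\sqrt{2d}$. Also $\max_l\kappa_l=O(m^{-1/2})$, because $\|M\|=O(1/m)$. With independent random signs $\varepsilon_l$, let
$$\eta_+=\frac{t\alpha}{\sqrt{V^*}}+\sum_{\mu_l<0}\sqrt{\kappa_l}\,\varepsilon_lv_l,\qquad\eta_-=\sum_{\mu_l>0}\sqrt{\kappa_l}\,\varepsilon_lv_l.$$
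Both vectors have norm $O(d^{1/4})$.

Pass to a subsequence along which $\sum_{\mu_l>0}\mu_l^2/(2V^*)\to c_-$, and put $c_+=1-c_-$. In (9), the terms linear in the signs have variance $O(V^*\max_l\kappa_l)=o(V^*)$, and $\alpha^\top M\alpha/V^*=O(1/m)$. Therefore
$$\{\theta^*(P_{\eta_\pm})-\theta^*\}/\sqrt{V^*}\to\pm tc_\pm\quad\text{in probability}.\tag{10}$$

Let $L_\pm$ be the average of $L_{\eta_\pm}$ over the signs. For an independent copy $\eta'_+$ of $\eta_+$,
$$\eta_+^\top\eta_+'=\frac{t^2\|\alpha\|^2}{V^*}+\sum_{\mu_l<0}\kappa_l\varepsilon_l\varepsilon_l'+\sum_{\mu_l<0}q_l(\varepsilon_l+\varepsilon_l'),\qquad\sum_lq_l^2\le t^2\max_l\kappa_l\to0.$$
Combine (8), the bound $\cosh x\le e^{x^2/2}$, and Hölder's inequality with one exponent tending slowly to 1. This gives $\limsup EL_+^2\le e^{t^2c_+}$. Likewise $\limsup EL_-^2\le e^{t^2c_-}$. Since $E\eta_-=0$, (8) and Jensen's inequality give $\liminf EL_+L_-\ge1$. Thus
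$$\limsup E(L_+-L_-)^2\le e^{t^2c_+}+e^{t^2c_-}-2.\tag{11}$$

*Step 4 (part (i)).* Let $\varphi$ be bounded with a bounded continuous derivative, and let $Y\sim\mathcal L$. Regularity holds along every local sequence, so it holds uniformly over the finitely many values of $\eta_\pm$. Apply the Cauchy–Schwarz inequality to $E[(L_+-L_-)\,\varphi((\tilde\theta-\theta^*)/\sqrt{V^*})]$, and use (10) and (11):
$$|E\varphi(Y+tc_+)-E\varphi(Y-tc_-)|^2\le\big(e^{t^2c_+}+e^{t^2c_-}-2\big)\,E\varphi(Y)^2.$$
Dividing by $t^2$ and letting $t\downarrow0$ gives $(E\varphi'(Y))^2\le E\varphi(Y)^2$. Take $\varphi(x)=N\tanh((x-c)/N)$ and let $N\to\infty$. This yields $E(Y-c)^2\ge1$.

*Step 5 (part (ii)).* A local $P'$ has density between $1/2$ and $3/2$ with respect to $P$. By the Cauchy–Schwarz inequality and local inversion, $\beta^*$, $J$, $T$ and $\rho\Sigma(g^*)$ change by $O(r)$ in norm when $P$ is replaced by $P'$, with $g^*$ held at its value under $P$. The change in $\|T\|_F/m$ is then $O(\sqrt d\,r/m)=O(r^3)=o(\sqrt{V^*})$.

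Consequently, $P'$ satisfies Assumption 1 with constant $2K$, it satisfies Assumption 2, and its value of $V(g^*)$ is $(1+o(1))V^*$. Apply Theorem 1 under $P'$ with $f=g^*$.

*Step 6 (part (iii)).* Substituting $\Sigma(f)=\Sigma+E_f$ into $V(f)$ gives (3). Both terms are nonnegative, because $E_f\succeq0$ and $2\Sigma+E_f\succ0$. They vanish exactly when $a^\top E_fa=0$ and $TE_fT=0$, that is, when $E_fa=0$ and $E_fT=0$. ∎

*Proof of Corollary 1.* The ratio $a^\top\Sigma a/(nV^*)$ lies in $[0,1]$, and it tends to 1 if and only if $\|T\|_F^2=o(m)$. If it does, use part (ii). Otherwise it tends to some $c<1$ along a subsequence. The proposed estimator would then be regular with limit $N(0,c)$ along that subsequence, contradicting part (i). ∎

## C. Proof of Theorem 3

*Step 1 (construction).* Since $\min\{1,d/m\}\log d\to\infty$, we can choose $\sigma=\sigma_n\to0$ with $\sigma^2\log d\to\infty$ and $m\sigma^2=o(d)$. Let $u$ be uniform on a set of $N\ge e^{cd}$ unit vectors in $\mathbb R^{d-1}$ whose pairwise inner products are at most $1/2$ in absolute value. For a frequency $\omega\in[2\sqrt{\log d},\,2\sqrt{\log d}+1]$ chosen in Step 3, put $q(t)=\cos\omega t-e^{-\omega^2/2}$.

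Let $X=(1,G^\top)$, and let $z$ be a fair coin.

- Given $z=1$, let $G\sim N(0,I)$ and $P(y=1\mid G)=1/4+\sigma\sin(u^\top G)$.
- Given $z=0$, let $G$ have density $1+\eta\,q(u^\top G)$ with respect to $N(0,I)$, and let $y\sim\mathrm{Bernoulli}(1/4)$ be independent of $G$.

We compare $\eta=0$ with $\eta=\eta_1:=d^{-\epsilon/2}\min\{1,\sqrt{d/n}\}$. Note that $n\eta_1^2\le d^{1-\epsilon}$.

*Step 2 (the two mixtures are indistinguishable).* Let $\mathcal A$ consist of all the $z_i$ and all observations with $z_i=1$. The law of $(u,\mathcal A)$ does not depend on $\eta$. Let $\Pi$ be the posterior of $u$ given $\mathcal A$. For standard Gaussian $G$,
$$\kappa(u,u'):=E[q(u^\top G)q(u'^\top G)]=e^{-\omega^2}\{\cosh(\omega^2u^\top u')-1\}.$$
This lies in $[0,1]$, and it is at most $d^{-2}$ when $u\ne u'$. Conditioning on $\mathcal A$, the chi-square divergence between the two mixtures satisfies
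$$1+\chi^2\le E\sum_{u,u'}\Pi(u)\Pi(u')\{1+\eta_1^2\kappa(u,u')\}^n\le e^{1/d}+e^{d^{1-\epsilon}}E\sum_u\Pi(u)^2.$$
Let $\ell_u$ be the likelihood ratio of $\mathcal A$ with respect to its law at $\sigma=0$, and let $E_0$ denote expectation under that law. Then $E_0\ell_u^2\le(1+C\rho\sigma^2)^n=e^{o(d)}$, so
$$E\sum_u\Pi(u)^2=\frac1NE_0\frac{\sum_u\ell_u^2}{\sum_u\ell_u}\le\frac1NE_0\max_u\ell_u\le N^{-1/2}e^{o(d)}.$$
Hence $\chi^2\to0$.

*Step 3 (the intercepts are separated).* The components of $G$ orthogonal to $u$ are centered and independent of $(u^\top G,y)$. Therefore $\beta^*=(\alpha,\gamma u)$, where, with $S\sim N(0,1)$,
$$E\big[(1,S)\,b'(\alpha+\gamma S)\{1+\tfrac\eta2q(S)\}\big]=\big(\tfrac14,\ \tfrac\sigma2e^{-1/2}\big).$$
This equation does not involve $u$. Since $|q|\le2$, the implicit function theorem applies uniformly in $\omega$ near $(\alpha,\gamma)=(-\log3,0)$, and $\alpha''(\eta)$ is bounded. At $\eta=0$, the solution satisfies $\alpha_0\to-\log3$ and $\gamma_0\asymp\sigma$, and
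$$\alpha'(0)=-\tfrac12E[q(S)\varphi(S)],\qquad\varphi(t)=(c_1+c_2t)\,b'(\alpha_0+\gamma_0t).$$
Here $(c_1,c_2)\to(16/3,0)$ is the first row of the inverse Jacobian. None of $\alpha_0,\gamma_0,c_1,c_2$ depends on $\omega$.

Let $\phi_0$ be the standard normal density. In $\int e^{i\omega t}\varphi(t)\phi_0(t)\,dt$, move the contour to the line $\operatorname{Im}t=2\pi/\gamma_0$. This crosses one pole, $t_0=(i\pi-\alpha_0)/\gamma_0$, which contributes
$$2\pi i\,\gamma_0^{-1}(c_1+c_2t_0)\,\phi_0(t_0)\,e^{i\omega t_0}.$$
We have $|c_1+c_2t_0|\ge c_1\operatorname{Im}t_0/|t_0|\ge c$. Also $|\phi_0(t_0)|\ge c$, because $|\alpha_0|<\pi$. So the contribution has modulus at least $ce^{-\pi\omega/\gamma_0}$. Its argument is $\omega|\alpha_0|/\gamma_0$ plus a constant, so we can choose $\omega$ in the prescribed interval to make it real.

On the new line $|b'|\le1$, by periodicity. The remaining integral is therefore at most
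$$C\gamma_0^{-1}\exp(2\pi^2/\gamma_0^2-2\pi\omega/\gamma_0).$$
Since $\omega\gamma_0\to\infty$, this is $o(e^{-\pi\omega/\gamma_0})$. For the same reason, $\omega/\gamma_0=o(\log d)$. The constant in $q$ contributes only $O(d^{-2})$. Thus $|\alpha'(0)|\ge d^{-o(1)}$, and eventually
$$|\alpha(\eta_1)-\alpha(0)|\ge\eta_1\big(d^{-o(1)}-C\eta_1\big)\ge2d^{-\epsilon}\min\{1,\sqrt{d/n}\}.$$

*Step 4 (conclusion).* All the laws above satisfy Assumption 1 with an absolute constant. On the $d-2$ slope directions orthogonal to $u$, the matrix $T$ equals $(1/2+o(1))I$. So these laws belong to $\mathcal P_n$, and part (i) follows from Steps 2 and 3 by Le Cam's two-point argument.

The first claim in (ii) is case (P) of Theorem 1 with $f=g^*$. For the second, $d\ge m/\log m$ eventually, so $V^*\le Cd\log m/m^2$. On the other hand, $\min\{1,d/n\}\ge m^\epsilon d/m^2$. Part (i), applied with $\epsilon/8$, shows that the squared error divided by $V^*$ exceeds $cm^{\epsilon/2}/\log m$ with probability at least $1/2-o(1)$ along some sequence. ∎

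## D. Proofs of the Lemmas

### D.1. Proof of Lemma 1

We first find $\tilde b$ and $\Omega\asymp\log m$ such that
$$\|\nabla^j\tilde b(t)\|\le\Omega^je^{K\|t\|}\quad(j\ge1),\qquad\sup_t\|\nabla^j(\tilde b-b)(t)\|\le m^{-7}\quad(1\le j\le3).$$
Under the second alternative of Assumption 1(i), take $\tilde b=b$.

Under the first, fix a Schwartz probability density $\kappa$ whose Fourier transform is supported in the unit ball. Let $\mathcal K$ be convolution with $\omega^k\kappa(\omega\,\cdot)$, so that $\|(I-\mathcal K)h\|_\infty\le(C/\omega)\|\nabla h\|_\infty$. Put $l=\lceil7\log m\rceil$ and $\tilde b=b-(I-\mathcal K)^lb$. If $\omega$ is a large constant multiple of $l$, then for $1\le j\le3$,
$$\|\nabla^j(\tilde b-b)\|_\infty\le(C/\omega)^lK^{l+j}(l+j)!\le e^{-l}.$$
The function $\nabla\tilde b$ is bounded by $K+1$ and has spectrum in the ball of radius $\omega$. Bernstein's inequality gives $\|\nabla^j\tilde b\|_\infty\le(K+1)\omega^{j-1}$, as required.

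Let $p$ be the Taylor polynomial of $\tilde b$ at $0$ of even degree $D_0$, where $D_0$ is a large constant multiple of $\Omega^2$. Let $1\le j\le D_0$ and $s=D_0+1-j$. Taylor's theorem and sub-Gaussianity give
$$\|\nabla^j(p-\tilde b)(X\beta)\|_{L^8}\le\frac{\Omega^{j+s}}{s!}\Big\|\|X\beta\|^se^{K\|X\beta\|}\Big\|_{L^8}\le\Omega^j\big(C\Omega/\sqrt s\big)^s.$$
For $j\le D_0/2$ this is at most $\Omega^j2^{-D_0/2}$. For $j>D_0/2$ we have $s\le j$, so it is at most $(C\Omega^2)^j$. Both claims follow. ∎

### D.2. Proof of Lemma 2

By (4) and Lemma 1, we can choose $c_0\in(0,1)$ so that $c_0I\preceq H_\mu\preceq c_0^{-1}I$ and $\|\nabla H_\mu\|\le c_0^{-1}$ on the ball of radius $2K+5$. Let $\beta^\circ=F(\mu,\tau)$. By Lemma 1, $\|G_\mu(\beta^\circ)-\tau\|\le Cm^{-6}$.

Let $e=\|\beta-\beta^\circ\|$ at the start of a round. A round of length 1 replaces $e$ by at most $(1-c_0^2)e+Cm^{-6}$. These iterates therefore stay in the ball, and for large $C_0$ they end with $e\le c_0^2/2$.

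In a long round, (2) maps $u-\beta^\circ$ to
$$(I-c_0H_\mu(\beta))(u-\beta^\circ)-c_0\{G_\mu(\beta)+H_\mu(\beta)(\beta^\circ-\beta)-\tau\}.$$
The term in braces has norm at most $e^2/(2c_0)+Cm^{-6}$. After $l$ updates,
$$\|u-\beta^\circ\|\le(1-c_0^2)^le+e^2/(2c_0^2)+Cm^{-6}\le1.$$
For large $C_0$, a long round thus replaces $e$ by at most $e^2/(2c_0^2)+Cm^{-6}$. This recursion reaches $e\le Cm^{-6}$ in $O(\log\log m)$ rounds, and hence before the last round. ∎

### D.3. Proof of Lemma 3

*Step 1 (two norms).* For a random vector $V$, put
$$N(V)=\|EVV^\top\|_F^{1/2}\ \text{ in part (a)},\qquad N(V)=\big(d\,\|EVV^\top\|\big)^{1/2}\ \text{ in part (b)}.$$
The first is the Schatten 4-norm of the operator $\varphi\mapsto E[\varphi V]$ from $L^2$ to $\mathbb R^d$. The second is $\sqrt d$ times its operator norm. So $N$ is a norm, and $N(BV)\le\|B\|N(V)$. Put $\gamma=N(\xi)$ in (a), and $\gamma=\sqrt{vd}\ge N(\xi)$ in (b).

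Let $V_1,\dots,V_l$ be independent random vectors, and let $c\in L^4(\mu)$. Let $x_0,\dots,x_l$ be prescribed rows of $x$, written as column vectors, with repetitions allowed. Put
$$\mathcal W(x)=c(x)\,x_0\prod_{i=1}^lx_i^\top V_i,\qquad C_l=\{C(l+1)\}^{(l+1)/2}.$$
We claim that, for both norms and $l\ge1$,
$$N\Big(\int\mathcal W\,d\mu\Big)\le C_l\|c\|_{L^4}\prod_iN(V_i).\tag{12}$$
We also claim that in part (b), for $l\ge0$ and $X\sim\mu$ independent of the $V_i$,
$$N(\mathcal W(X))\le\sqrt d\,C_l\|c\|_{L^4}\prod_iN(V_i).\tag{13}$$

Let $x,x'$ be independent draws from $\mu$, and let $M_i=EV_iV_i^\top$. For $q\ge2$, sub-Gaussianity gives $\|x_i^\top u\|_{L^q}\le C\sqrt q\,\|u\|$. Minkowski's inequality then gives $\|Mx_i\|_{L^q}\le C\sqrt q\,\|M\|_F$, and hence $\|x_i^\top Mx_i'\|_{L^q}\le Cq\|M\|_F$.

For (12) in part (a), the trace inner product of a matrix $M_0$ with the second-moment matrix of $\int\mathcal W\,d\mu$ equals
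$$E\Big[c(x)c(x')\prod_{i=0}^lx_i^\top M_ix_i'\Big].$$
By Hölder's inequality, this is at most $\|c\|_{L^2}^2C_l^2\prod_{i=0}^l\|M_i\|_F$. Take the supremum over $\|M_0\|_F=1$.

For (12) in part (b), write $a^\top\int\mathcal W\,d\mu=u^\top V_1$. The vector $u$ is independent of $V_1$, and Hölder's inequality gives $\|u\|\le C_l\|c\|_{L^2}\prod_{i\ge2}\|V_i\|$. Now use $E(u^\top V_1)^2\le\|M_1\|\,E\|u\|^2$ and $E\|V_i\|^2\le N(V_i)^2$.

Finally, (13) follows from
$$E(a^\top\mathcal W(x))^2\le E\Big[c(x)^2(a^\top x_0)^2\prod_{i=1}^l\|x_i\|^2\Big]\prod_{i=1}^l\|M_i\|\le C_l^2\|c\|_{L^4}^2\prod_{i=1}^l\big(d\|M_i\|\big).$$

*Step 2 (one update).* For a vector-valued polynomial $\Phi$ in $(\mu,\tau)$, let $\Phi^{(j)}$ be its $j$th derivative at the given admissible point, in the first $j$ random directions of the lemma. Define
$$|\Phi|_t=\sum_{j\ge1}\frac{t^j}{j!}N(\Phi^{(j)}).$$
Let $\beta_0,u_0$ be the values of the iterates $\beta,u$ at that point. Let $\Delta\beta,\Delta u,\Delta\mu,\Delta\tau$ denote increments from that point.

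Expand $p$ about $x\beta_0$. The increment of the updated vector $u^+$ in (2) is $(I-c_0H_\mu(\beta_0))\Delta u+c_0\Delta\tau$ plus a sum of monomials
$$\int c(x)\,x_0\prod_{i=1}^lx_i^\top\Delta_i\;d\nu(x),\qquad\nu\in\{\mu,\Delta\mu\},\quad\Delta_i\in\{\Delta\beta,\Delta u\},\quad l\le D_0.$$
Each monomial has at most one factor $\Delta u$. If $\nu=\mu$, it has at least one factor $\Delta\beta$. There are at most $C^{l+1}$ monomials with $l$ factors. Each coefficient $c$ is a bounded multiple of a partial derivative of $p$ at $x\beta_0$, of order between $1$ and $l+2$, possibly multiplied by a coordinate of $x(u_0-\beta_0)$. By Lemmas 1 and 2,
$$C_l\|c\|_{L^4}\le(\log m)^{C(l+1)}.$$

By Leibniz's rule, the $j$th derivative of a monomial is a sum over ordered partitions of $\{1,\dots,j\}$. There is one nonempty block for each $\Delta_i$, and one singleton for $\Delta\mu$ if it is present. Different blocks involve independent directions, so (12) or (13) applies to each term. The multinomial counts cancel against the factorials in $|\cdot|_t$. The size of the monomial is therefore at most $C_l\|c\|_{L^4}\prod_i|\Delta_i|_t$, with an extra factor $t\sqrt d\le t\gamma$ if $\nu=\Delta\mu$.

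Sum the geometric series in $l$, and use $\|I-c_0H_\mu(\beta_0)\|\le1$. We obtain $\Lambda_0=(\log m)^C$ such that
$$|u^+|_t\le|u|_t+\Lambda_0\big(|\beta|_t+t\gamma\big)\big(1+|u|_t\big)\qquad\text{whenever }|\beta|_t\le1/\Lambda_0.\tag{14}$$

*Step 3 (all rounds).* Let $L=\lceil C_0\log m\rceil$, and let $e=|\beta|_t+t\gamma$ at the start of a round. If $2L\Lambda_0e\le1$, then (14) gives, throughout the round,
$$1+|u|_t\le(1+e)(1+\Lambda_0e)^L\le1+4L\Lambda_0e.$$
So one round multiplies $e$ by at most $5L\Lambda_0$.

Initially $e=t\gamma$, and there are $R=O(\log\log m)$ rounds. Choose $t$ so that $t\gamma=(5L\Lambda_0)^{-R}$; the case $\gamma=0$ is trivial. Then every iterate satisfies $|\Phi|_t\le1$, so $N(\Phi^{(j)})\le j!\,t^{-j}$. Finally, $E(a^\top V)^2$ is at most $N(V)^2$ in (a), and at most $N(V)^2/d$ in (b). The lemma follows with $\Lambda=(5L\Lambda_0)^{2R}=m^{o(1)}$. ∎

### D.4. Proof of Lemma 4

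(a) For a unit vector $u$, put $\varphi(s)=a^\top(\Theta-F)(\mu,\tau+su)$. By local inversion, these points are admissible for $|s|\le c$. Lemma 2 gives $|\varphi|\le Cm^{-6}$. Lemma 3(a) with $\xi_i\equiv u$, together with (4), gives $|\varphi'''|\le m^{o(1)}$. Central differences with step $m^{-2}$ then give $|\varphi'(0)|+|\varphi''(0)|\le m^{-2+o(1)}$.

(b) Let a dot denote the derivative in the direction $(\delta_X,\xi)$, and measure a random vector $V$ by $\|EVV^\top\|^{1/2}$. Differentiate (2) in the last round, and write $H=H_\mu(\beta)$. The two terms $\pm H\dot\beta$ cancel, leaving
$$\dot u^+=(I-c_0H)\dot u+c_0\{\xi-X^\top\nabla p(X\beta)\}-c_0\{X^\top\nabla^2p(X\beta)X+\nabla H_\mu(\beta)[\dot\beta]\}(u-\beta).$$
By Lemma 3(b), $\dot\beta$ has size at most $\sqrt{\Lambda v}$. By Lemma 2, $\|u-\beta\|\le Cm^{-6}$, so the last term has size at most $\sqrt v\,m^{-6+o(1)}$. Summing the recursion and using $\|(I-c_0H)^L\|\le m^{-6}$ gives
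$$\dot\Theta=H^{-1}\{\xi-X^\top\nabla p(X\beta)\}$$
up to an error of size $\sqrt v\,m^{-6+o(1)}$. By Lemmas 1 and 2, replacing $p$ by $b$ and $\beta$ by $\beta^\circ$ adds an error of no larger order. ∎

## E. Proof for Example 1

Write $\mathbb P_n$ for the sample average. The Gaussian sample covariance satisfies $\|\mathbb P_nX^\top X-I\|=O_P(\sqrt{d/n})$. By Chevet's inequality, an $n\times d$ standard Gaussian matrix has $\ell_2\to\ell_3$ norm $O_P(n^{1/3}+\sqrt d)$. Hence $\sup_{\|u\|=1}\mathbb P_n|Xu|^3=O_P(1)$.

At $\theta^*=-\log3$ we have $b''=3/16$ and $b'''=3/32$. The GAI error vector $e$ solves
$$\mathbb P_nX^\top\{b'(\theta^*+Xe)-1/4\}=\xi:=\mathbb P_n(w/\rho)X^\top(y-1/4).$$
Here $\xi_1=O_P(m^{-1/2})$. Also, $\|\xi\|^2$ has mean $b''d/m$ and variance $O(d/m^2+d^2/m^3)$.

The Jacobian of the left side is $b''I+O_P(\sqrt{d/n}+\|e\|)$. Therefore $e=\xi/b''+o_P(\|\xi\|)$, and $\|e\|^2=(1+o_P(1))\,d/(b''m)$. The first coordinate of the equation reads
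$$b''e_1+\tfrac12b'''\|e\|^2(1+o_P(1))+O_P\big(\sqrt{d/n}\,\|e\|\big)=\xi_1.$$
Both $\xi_1$ and $\sqrt{d/n}\,\|e\|$ are $o_P(d/m)$. Thus
$$e_1=-\frac{b'''}{2(b'')^2}\,\frac dm\,(1+o_P(1))=-\Big(\frac43+o_P(1)\Big)\frac dm.\qquad∎$$
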